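# Sure screening without moments: sharp thresholds for nonparametric correlation rank screening in ultra-high dimensional additive models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonparametric correlation rank screening (NCRS), due to Kazemi, Shahsavani and Arashi, orders covariates by the squared covariance between a marginal spline fit and the rank of the response. It was reported to work under Cauchy errors, although the fit is then inconsistent and the quantity being estimated does not exist. We explain this and determine how far it goes. For signals of fixed size that satisfy a marginal signal condition, NCRS has the sure screening property for every continuous error distribution if and only if $\log p=o(\sqrt n)$. The proof uses anti-concentration in place of convergence of the statistic. For power-law tails we find the exact order of the weakest detectable signal, which is not monotone in the tail index. It has the optimal order $\sqrt{\log p/n}$ both when the variance is finite and when the index is below one, and it is larger in between. For Cauchy errors we obtain a limit law for the minimum model size and the exact range $\log p=o(n/\log^2 n)$.

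## 1 Introduction

When covariates far outnumber observations, model fitting is usually preceded by a marginal screening step. We consider this step for the additive model

$$
Y=\delta f(X)+\varepsilon,\qquad f(X)=\sum_{j\in\mathcal A}f_j(X_j), \tag{1}
$$

where $X=(X_1,\dots,X_p)$, the active set $\mathcal A$ is unknown, and $\delta$ measures the strength of the signal. Some of the $f_j$ may be linear, so partially linear additive models are included.

Sure independence screening began with Fan and Lv (2008). Fan et al. (2011) extended it to additive models through marginal spline fits (NIS), assuming exponential moments for the errors. Delaigle and Hall (2012) showed that heavy tails can severely limit variable ranking unless the data are transformed. The usual remedy is a statistic that is bounded in the response. This can be achieved by ranks or indicators (Zhu et al., 2011; Li et al., 2012; Zhang et al., 2017), by truncation (Ma et al., 2022), or by bounded kernels (Rezapour and Maroufy, 2026). These procedures are analysed by showing that the sample utilities are uniformly close to population utilities.

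Kazemi et al. (2017) proposed an intermediate procedure, NCRS, based on

$$
r_j=\big[\operatorname{Cov}\{E(Y\mid X_j),G(Y)\}\big]^2,
$$

where $G$ is the distribution function of $Y$. This is a squared Gini covariance in the sense of Schechtman and Yitzhaki (1987). One factor is ranked, while the other is estimated by least squares from the raw responses. Their model has finite error variance, but their simulations also include Cauchy errors. In their Example 2, with $n=200$ and $p=2000$, the reported success proportion is $0.81$ for NCRS and $0.56$ for NIS. Yet $E(Y\mid X_j)$ does not exist in that example, and ranking the other factor does nothing to repair the least squares fit. Why should NCRS work there, and for which error distributions does it work?

In this paper, we answer this question by a criterion that applies to an arbitrary continuous error distribution. To our knowledge, it is the first sure screening guarantee without any moment assumption for a statistic that is unbounded in the response. The size of the errors largely cancels from the ranking, as it does in a self-normalized sum (Logan et al., 1973). Our positive results allow dependent covariates, and the matching negative results hold already for independent inactive covariates.

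The paper is organized as follows. Section 2 describes the procedure and states the general criterion. Section 3 derives the thresholds for the dimension and the signal. Section 4 gives the limit law under Cauchy errors. The proofs are in the Appendix.

## 2 Screening Procedure

Let $(\mathbf X_i,Y_i)$, $1\le i\le n$, be a random sample from (1). Fix a $K$-dimensional space of splines on $[0,1]$, of order at least two and with simple knots. Let $\hat m_j$ be the least squares fit of $Y$ on $X_j$ in this space, and let $\hat G_n$ be the empirical distribution function of the responses. NCRS orders the covariates by $\hat r_j=T_j^2$, where

$$
T_j=\frac1n\sum_{i=1}^n\hat m_j(X_{ij})U_i,\qquad U_i=\hat G_n(Y_i)-\frac{n+1}{2n}. \tag{2}
$$

Thus $T_j$ is a sample covariance. It equals the expression of Kazemi et al. (2017) when the responses are centred at their sample mean. Performance is measured by the minimum model size

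$$
M=\#\{k:|T_k|\ge\min_{j\in\mathcal A}|T_j|\}.
$$

The $d$ leading covariates contain $\mathcal A$ whenever $M\le d$.

Let $b=(b_1,\dots,b_{K-1})^T$ be an orthonormal basis, in $L_2[0,1]$, of the splines with integral zero. Put

$$
L=\log p,\qquad a_j=E\{b(X_j)f(X)\},\qquad g_j=E\{b(X_j)G(Y)\}.
$$

These vectors exist for every error distribution. Conditions C1–C3 below are assumed throughout, and C4 only where stated.

**C1.** Each $X_j$ is uniform on $[0,1]$, and the $f_j$ are bounded. The error is independent of $X$ and has a continuous distribution function $F$. The set $\mathcal A=\{1,\dots,s\}$, the law of $(X_1,\dots,X_s)$, the $f_j$ and $F$ do not depend on $n$.

**C2.** $L\to\infty$ and $L=o(n)$. Also $0<\delta\le1$, $\delta\to\delta_0$ and $\delta\sqrt n\to\infty$.

**C3.** For each $j\in\mathcal A$, $g_j/\delta$ converges to a vector $u_j$ with $\rho_j:=a_j^Tu_j\ne0$. The spline $h_j=u_j^Tb$ is not constant on any knot interval.

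**C4.** The inactive covariates are independent of one another and of $(X_1,\dots,X_s)$.

The requirement $\rho_j\neq0$ is the marginal signal condition. Indeed, when $E|\varepsilon|<\infty$, the spline version of $r_j$ is $(\delta a_j^Tg_j)^2$. The last requirement in C3 excludes finitely many proper subspaces of values of $u_j$. It is automatic when there are no interior knots. Two examples show how C3 can be checked. In both, $(X',Y')$ is an independent copy of $(X,Y)$.

**Example 1.** Let $\delta=1$, so that $u_j=g_j$. Suppose that the active covariates are independent and that $f_j$ is a nonconstant member of the spline space, for instance a linear component. Put $\Theta=f_j(X_j)-f_j(X_j')$ and $\Theta'=Y-Y'-\Theta$. Since $\Theta'$ is symmetric and independent of $\Theta$,

$$
\rho_j=\tfrac14E\{\Theta\operatorname{sgn}(\Theta+\Theta')\}=\tfrac14E\{|\Theta|\,I(|\Theta'|<|\Theta|)\}>0 .
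$$

For polynomial fits, C3 therefore holds for every continuous $F$.

**Example 2.** Let $\delta\to0$ and let $F$ have a square integrable density $q$. The difference of two errors has a distribution function $H$ with a bounded continuous density, and $H'(0)=\int q^2$. From $g_j=E[b(X_j)H\{\delta f(X)-\delta f(X')\}]$ we get $u_j=a_j\int q^2$. Hence C3 says that $a_j^Tb$ is not constant on any knot interval.

Write $\|\cdot\|$ for the Euclidean norm. For $v\in\mathbb R^n$ and $1\le t\le n$, define

$$
\|v\|_{[t]}=\max\{w^Tv:\ \|w\|_\infty\le1,\ \|w\|\le\sqrt t\}.
$$

This is the interpolation norm that Montgomery-Smith (1990) used to describe the tails of Rademacher sums. With $\boldsymbol\varepsilon=(\varepsilon_1,\dots,\varepsilon_n)$, put

$$
\Delta_n=\sqrt{\frac Ln}\ \frac{\|\boldsymbol\varepsilon\|_{[L]}}{\delta\,(n\delta+\|\boldsymbol\varepsilon\|)},\qquad
\Gamma_n=\frac1{\delta^2}\sum_{k\notin\mathcal A}\|g_k\|^2 . \tag{3}
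$$

**Theorem 1.**

(i) *If $\Delta_n\to0$ in probability, then $M-s=O_P(\Gamma_n)$. In particular, $P(M=s)\to1$ if also $\Gamma_n\to0$.*

(ii) *If C4 holds and $\Delta_n\to\infty$ in probability, then $\log M/\log p\to1$ in probability.*

We say that NCRS *succeeds* when the conclusion of (i) holds, and that it *breaks down* when the conclusion of (ii) holds.

We have $\Gamma_n=0$ if each inactive covariate is independent of $Y$. In general, let $\lambda_n$ be the largest eigenvalue of the covariance matrix of $(b(X_1)^T,\dots,b(X_p)^T)$. As in the model size bound of Fan et al. (2011),

$$
\sum_k\|g_k\|^2\le\lambda_n\operatorname{Var}\big[E\{G(Y)\mid X\}\big].
$$

So $\Gamma_n=O(\lambda_n)$ when $\delta_0>0$, and also in Example 2. In these cases success implies sure screening with the customary $d=[n/\log n]$, provided that $\lambda_n=o(n/\log n)$.

The mechanism is as follows. The statistic $T_j$ is essentially the inner product of two vectors of spline coefficients, one computed from the responses and one from their ranks. Large errors inflate the first vector for all covariates. The second vector is stable: it has length of order $\delta$ for an active covariate and at most of order $\sqrt{L/n}$ for an unrelated one. A large error therefore makes the active statistic large too, unless the two vectors are nearly orthogonal, which is unlikely. The numerator and denominator in $\Delta_n$ reflect the largest spurious statistic and the smallest active statistic, respectively.

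## 3 Dimension and Signal Thresholds

We first ask how many covariates NCRS can handle when nothing is known about the errors.

**Theorem 2.** *Let $\delta=1$.*

(i) *If $\log p=o(\sqrt n)$, NCRS succeeds for every $F$ satisfying C1 and C3. If $E|\varepsilon|<\infty$, then $\log p=o(n)$ is enough.*

(ii) *Assume C4 and $\gamma:=\limsup\log p/\sqrt n>0$. Let $F_0$ satisfy C1 and C3. Arbitrarily close to $F_0$ in total variation there is an $F$, not depending on $n$ and satisfying C1 and C3, such that*

$$
\limsup_{n\to\infty}P(M>p^{1-\eta})>0\qquad\text{for every }\eta\in(0,1).
$$

*This upper limit equals one if $\gamma=\infty$.*

In the polynomial setting of Example 1, with independent covariates, the theorem takes a simple form. We have $P(M=s)\to1$ for all continuous error distributions if and only if $\log p=o(\sqrt n)$.

Next, we let the signal vanish and consider power-law tails.

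**Theorem 3.** *Suppose that $E\varepsilon^2<\infty$, or that $P(|\varepsilon|>x)\asymp x^{-\alpha}$ as $x\to\infty$ for some $\alpha\in(0,2]$. Put*

$$
\delta_*=\sqrt{\frac Ln}\times
\begin{cases}
1, & 0<\alpha<1,\\
\log L, & \alpha=1,\\
\min\{L^{1-1/\alpha},\ (n/L)^{1/(2\alpha)-1/4}\}, & 1<\alpha<2,\\
\min\{L^{1/2},\ \log^{1/4}(n/L)\}, & \alpha=2,\\
1, & E\varepsilon^2<\infty .
\end{cases}
$$

*If $\delta/\delta_*\to\infty$, NCRS succeeds. If $\delta/\delta_*\to0$ and C4 holds, it breaks down.*

For independent covariates and Student errors, the standard argument by Fano's inequality shows that no method can identify $\mathcal A$ when $\delta=o(\sqrt{L/n})$. So NCRS is rate optimal for $t(1/2)$ errors and for $t(3)$ errors, but not for $t(3/2)$ errors. If $L=n^\kappa$ with $0<\kappa<1$, the least favourable tail index and the corresponding loss are

$$
\alpha=\frac{2(1+\kappa)}{1+3\kappa},\qquad \frac{\delta_*}{\sqrt{L/n}}=n^{\kappa(1-\kappa)/\{2(1+\kappa)\}} .
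$$

**Remark.** Theorem 1 of Kazemi et al. (2017) states a stretched exponential deviation bound for $\hat r_j$ under second moment conditions. We do not use it, and it cannot hold in that generality. Take $\delta=1$, $p=n$ and $t(5)$ errors. The event $\{\varepsilon_1>n^2\}$ has probability of order $n^{-10}$. Conditionally on it, formula (4) below gives $T_1=(\varepsilon_1/n)\{h_1(X_{11})+o_P(1)\}$, which diverges. Large deviations of $\hat r_1$ therefore have at least polynomial probability.

## 4 Cauchy Errors

For Cauchy errors, the transition can be described with exact constants. Let

$$
D=\max_{x,x'\in[0,1]}\|b(x)-b(x')\|,\qquad \tau_n=\frac{D\log L}{\pi\delta}\sqrt{\frac{L}{6n}} .
$$

Let $(\zeta_1,\dots,\zeta_s)$ be the Cauchy vector with characteristic function

$$
\theta\mapsto\exp\Big\{-E\Big|\sum_{j\le s}\theta_jh_j(X_j)\Big|\Big\},
$$

and put $W=\min_{j\le s}|\delta_0\rho_j+\zeta_j|$.

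**Theorem 4.** *Assume C4 and standard Cauchy errors. If $\tau_n\to\tau\in[0,\infty]$, then*

$$
P(M=s)\to P(W>\tau),\qquad \frac{\log M}{\log p}\xrightarrow{d}\Big(1-\frac{W^2}{\tau^2}\Big)_+ ,
$$

*where the last limit is $0$ if $\tau=0$ and $1$ if $\tau=\infty$. In particular, for $\delta=1$,*

$$
P(M=s)\to1\quad\text{if and only if}\quad\log p=o(n/\log^2n).
$$

*In contrast, NIS breaks down under these errors for all $p$ and $\delta$ allowed by C2.*

Here NIS orders the covariates by the sample variance of $\hat m_j$. Theorem 4 shows that the advantage of NCRS seen by Kazemi et al. (2017) has an asymptotic counterpart. Their simulation uses Gaussian covariates, so it is not literally covered by C1.

**Example 3.** Take $s=1$, straight line fits, and $f_1(x)=b(x)=\sqrt{12}\,(x-1/2)$. Let $\delta=c\sqrt{L/n}\,\log L\to0$. Then $D=\sqrt{12}$, $u_1=1/(2\pi)$ and $\tau=\sqrt2/(\pi c)$, and $\zeta_1$ has scale $\sqrt3/(4\pi)$. The probability that the active covariate is ranked first converges to

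$$
\frac2\pi\arctan\frac{\sqrt6\,c}{8}.
$$

## Discussion

We have shown that NCRS can select the active covariates even when its statistic does not converge. With no information about the errors, this is possible exactly up to $\log p=o(\sqrt n)$. For power-law errors, the loss relative to the optimal signal level is confined to tail indices in $[1,2]$. A procedure that ranks the response in both factors has neither limitation, as Lemma 2 below shows. The theorems thus measure the cost of leaving one factor unranked.

We kept the spline dimension and the number of active covariates fixed, and we assumed bounded covariates and errors independent of them. Growing spline spaces and heteroscedastic errors would require further small-ball estimates and are not treated here.

## Appendix

Positive constants $c,C$ may depend on $F$, $f$ and the spline space, and may change from line to line. We write $A_n\asymp_PB_n$ if both $A_n/B_n$ and $B_n/A_n$ are bounded in probability. Let $B=\max_x\|b(x)\|\ge1$, and put

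$$
V_i=Y_i-\bar Y,\qquad e_i=\varepsilon_i-\bar\varepsilon,\qquad \sigma=\|e\|/n .
$$

Note that $\sum_iU_i=0$, $|U_i|\le1/2$ and $\|U\|^2=(n^2-1)/(12n)$.

Let $\hat\Sigma_k$ be the sample covariance matrix of $b(X_k)$, and let $\hat a_k$ be its sample covariance with $f(X)$, both with divisor $n$. Define

$$
\hat g_k=\frac1n\sum_ib(X_{ik})U_i,\qquad \xi_k=\frac1n\sum_ib(X_{ik})e_i,\qquad z_k=\frac1n\sum_ib(X_{ik})V_i=\delta\hat a_k+\xi_k .
$$

When $\hat\Sigma_k$ is invertible, the normal equations give

$$
T_k=z_k^T\hat\Sigma_k^{-1}\hat g_k . \tag{4}
$$

It follows from the definition that $\|v\|_{[1]}=\|v\|$, that $\|v\|_{[t]}\le\|v\|_{[At]}\le\sqrt A\,\|v\|_{[t]}$ for $A\ge1$, and that

$$
\sqrt{t/n}\,\|v\|_1\le\|v\|_{[t]}\le\min\{\|v\|_1,\sqrt t\,\|v\|\}. \tag{5}
$$

Let $v_1^*\ge v_2^*\ge\cdots$ be the ordered values of $|v_i|$. Put $R_1=\sum_{i\le t}v_i^*$ and $R_2=(t\sum_{i>t}v_i^{*2})^{1/2}$. We use the formula of Holmstedt (1970) in the form

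$$
(R_1+R_2)/3\le\|v\|_{[t]}\le R_1+R_2 . \tag{6}
$$

The upper bound and the inequality $\|v\|_{[t]}\ge R_1$ are immediate. If $R_2>2R_1$, take $w_i=tv_i/R_2$ outside the $\lfloor t\rfloor$ largest coordinates and $w_i=0$ on them. This $w$ is admissible and gives $\|v\|_{[t]}\ge R_2$, which proves (6).

**Lemma 1.** *With probability tending to one, for all $t\in[1,n]$ and for $v=e$ and $v=V$,*

$$
\|\boldsymbol\varepsilon\|_{[t]}\ge c\sqrt{nt},\qquad c\|\boldsymbol\varepsilon\|_{[t]}\le\|v\|_{[t]}\le C\|\boldsymbol\varepsilon\|_{[t]} .
$$

**Proof.** Write $v_i=y_i-\bar y$, where $y_i=\varepsilon_i$ or $y_i=Y_i$. Choose $r>0$ with $\sup_xP(|\varepsilon-x|\le r)\le1/2$. Then $P(|y_1-y_2|>r)\ge1/2$. Hence, with probability tending to one,

$$
\|v\|_1\ge\sum_{i\le n/2}|y_{2i}-y_{2i-1}|\ge cn,
$$

and likewise $\|\boldsymbol\varepsilon\|_1\ge cn$. Also, with probability tending to one, at least half of the $|y_i|$ are at most $C$. This gives $|\bar y|\le C+2\|v\|_1/n$, while trivially $|\bar y|\le C+\|\boldsymbol\varepsilon\|_1/n$. Therefore

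$$
\|\boldsymbol\varepsilon-v\|_\infty\le|\bar y|+C\le C\min\{\|v\|_1,\|\boldsymbol\varepsilon\|_1\}/n .
$$

By (5), $\|\boldsymbol\varepsilon-v\|_{[t]}\le C\min\{\|v\|_{[t]},\|\boldsymbol\varepsilon\|_{[t]}\}$. The triangle inequality and (5) finish the proof. ∎

**Lemma 2.** *For each $k$ and $t\in[1,n]$, with probability at least $1-Ce^{-t}$,*

$$
\|\hat\Sigma_k-I\|+\|\hat a_k-a_k\|+\|\hat g_k-g_k\|\le C\sqrt{t/n},\qquad \|\xi_k\|\le C\|e\|_{[t]}/n .
$$

*Moreover, $E(\|\xi_k\|^2\mid\boldsymbol\varepsilon)=(K-1)\sigma^2$.*

**Proof.** Replacing $U_i$ by $G(Y_i)-1/2$ changes $\hat g_k$ by at most $B\{\|\hat G_n-G\|_\infty+1/(2n)\}$. The first bound then follows from the Dvoretzky–Kiefer–Wolfowitz and Hoeffding inequalities.

Given $\boldsymbol\varepsilon$, the vectors $b(X_{ik})$ are independent and centred with identity covariance. This gives the second moment of $\xi_k$. To bound $\xi_k$, estimate the terms with the $\lfloor t\rfloor$ largest $|e_i|$ by $B|e_i|$, apply Hoeffding's inequality to the others, and use (6). ∎

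**Lemma 3.** *For $j\in\mathcal A$, put $Z_j=\sum_ih_j(X_{ij})e_i/\|e\|$. Then*

$$
T_j/\delta=\delta\rho_j+\sigma Z_j+o_P(\delta+\sigma), \tag{7}
$$

*and $|T_j|\asymp_P\delta(\delta+\sigma)$.*

**Proof.** By Lemma 2, C2 and C3,

$$
\hat\Sigma_j^{-1}\hat g_j=g_j+O_P(n^{-1/2})=\delta\{u_j+o_P(1)\}.
$$

Also $z_j=\delta\{a_j+o_P(1)\}+\xi_j$, with $\|\xi_j\|=O_P(\sigma)$ and $u_j^T\xi_j=\sigma Z_j$. So (4) gives (7). The upper bound on $|T_j|$ follows because $E(Z_j^2\mid\boldsymbol\varepsilon)=\|u_j\|^2$.

For the lower bound, note that $h_j(X_j)$ has no atoms, because $h_j$ is a nonconstant polynomial on each knot interval. We claim that

$$
\chi(r):=\sup_n\ \sup_{\|v\|=1}\ \sup_xP\Big(\Big|\sum_iv_ih_j(X_{ij})-x\Big|\le r\Big)\to0\qquad\text{as }r\to0 .
$$

If $\|v\|_\infty\ge\sqrt r$, condition on all terms except the one with the largest coefficient. The probability is then at most $\sup_xP(|h_j(X_j)-x|\le\sqrt r)$, which tends to zero. If $\|v\|_\infty<\sqrt r$, the Berry–Esseen theorem bounds it by $C(r+\sqrt r)$. This proves the claim.

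Now fix $0<r<\min\{1,|\rho_j|/4\}$, condition on $\boldsymbol\varepsilon$, and consider the event $|\delta\rho_j+\sigma Z_j|\le r(\delta+\sigma)$. If $\sigma\ge\sqrt r\,\delta$, the event confines $Z_j$ to an interval of half-length $2\sqrt r$, so its probability is at most $\chi(2\sqrt r)$. If $\sigma<\sqrt r\,\delta$, it requires $|Z_j|\ge|\rho_j|/(2\sqrt r)$, so its probability is at most $Cr$. Both bounds tend to zero with $r$, uniformly in $n$ and $\boldsymbol\varepsilon$. ∎

To bound inactive statistics from below we use a change of measure. For probability measures $P,Q$ and an event $E$, the data processing inequality gives

$$
\log\frac1{P(E)}\le\frac{\mathrm{KL}(Q\,\|\,P)+\log2}{Q(E)} . \tag{8}
$$

**Lemma 4.** *Assume C4 and fix $\eta\in(0,1)$. There is $c_\eta>0$ such that, with probability tending to one, more than $p^{1-\eta}$ inactive covariates satisfy*

$$
|T_k|\ge c_\eta\sqrt{L/n}\,\|V\|_{[L]}/n .
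$$

**Proof.** Condition on the responses. The inactive columns are then independent and uniform. Let $P$ be the law of one column $k$. All estimates below are uniform in the responses.

Let $w^0$ attain the maximum in $\|V\|_{[L]}$. For a fixed $\theta\in(0,1/(6B)]$, put

$$
w=\theta\big(w^0+2\sqrt L\,U/\|U\|\big).
$$

For large $n$, $\|w\|_\infty\le3\theta$ and $\|w\|\le3\theta\sqrt L$. The vectors $U$ and $V$ are centred and similarly ordered, so $U^TV\ge0$. Also $|U^Tw^0|\le\sqrt L\,\|U\|$. Hence

$$
\theta\|V\|_{[L]}\le w^TV\le3\theta\|V\|_{[L]},\qquad \mu:=\frac{w^TU}n\ge\frac\theta4\sqrt{\frac Ln}.
$$

Under $Q$, let the $X_{ik}$ be independent with densities $1+w_ib_1(x)\in[1/2,3/2]$. Then $\mathrm{KL}(Q\,\|\,P)\le\|w\|^2\le9\theta^2L$. Also $E_Qb(X_{ik})=w_i\iota$, where $\iota=(1,0,\dots,0)^T$.

Since $\|w\|_1/n\to0$, we have $\hat\Sigma_k\to I$ in $Q$-probability. Further, $\hat g_k=\mu\iota+O_Q(n^{-1/2})=\mu\{\iota+o_Q(1)\}$ and $\|z_k\|=O_Q(\|V\|_{[L]}/n)$. By (4),

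$$
T_k=\frac\mu n\big\{w^TV+S+o_Q(\|V\|_{[L]})\big\},\qquad S=\sum_iV_i\{b_1(X_{ik})-w_i\}.
$$

Under $Q$, each $b_1(X_{ik})-w_i$ is centred, is bounded by $2B$, and has variance at least $1/2$. Thus $E_QS^4\le11B^2(E_QS^2)^2$. Now use

$$
\frac{(E_QS^2)^{3/2}}{(E_QS^4)^{1/2}}\le E_Q|S|=2E_QS_+\le2\{E_QS^2\,Q(S>0)\}^{1/2}
$$

to obtain $Q(S>0)\ge1/(44B^2)$. For large $n$, the event

$$
E=\big\{T_k\ge\tfrac18\theta^2\sqrt{L/n}\,\|V\|_{[L]}/n\big\}
$$

therefore has $Q(E)\ge1/(45B^2)$.

Choose $\theta$ so that also $405B^2\theta^2<\eta/2$. Then (8) gives $P(E)\ge p^{-\eta/2}$ for large $n$. The number of columns for which $E$ occurs is binomial with mean at least $(p-s)p^{-\eta/2}$, and the lemma follows. ∎

**Proof of Theorem 1.** Put $S_n=\delta(\delta+\sigma)$. By Lemma 1,

$$
\Delta_n\asymp_P\frac{\sqrt{L/n}\,\|e\|_{[L]}}{nS_n}\asymp_P\frac{\sqrt{L/n}\,\|V\|_{[L]}}{nS_n}. \tag{9}
$$

(i) Apply Lemma 2 with $t=2L$ and a union bound. Since $\|\hat a_k\|\le C$, with probability tending to one we have, for all $k$,

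$$
|T_k|\le2\|z_k\|\,\|g_k\|+R_n,\qquad R_n=C\sqrt{L/n}\,\big(\delta+\|e\|_{[L]}/n\big).
$$

Lemma 1 gives $\|e\|_{[L]}\ge c\sqrt{nL}$ with probability tending to one. So (9) and $\Delta_n\to0$ imply $L/n=o_P(S_n)$, and hence $\sqrt{L/n}=o_P(\delta+\sigma)$. Using (9) again, $R_n=o_P(S_n)$.

By Lemma 3, the event $\min_{j\in\mathcal A}|T_j|\ge\theta S_n$ has limiting probability as close to one as we wish when $\theta>0$ is small. On this event, apart from a set of vanishing probability, every inactive $k$ counted in $M$ satisfies $\|z_k\|\|g_k\|\ge\theta S_n/4$. Hence

$$
M-s\le\frac{16}{\theta^2}\sum_{k\notin\mathcal A}\frac{\|z_k\|^2\|g_k\|^2}{S_n^2}.
$$

By Lemma 2, $E(\|z_k\|^2\mid\boldsymbol\varepsilon)\le C(\delta+\sigma)^2$. The sum therefore has expectation at most $C\Gamma_n$, and Markov's inequality proves (i).

(ii) By Lemma 3, $|T_1|=O_P(S_n)$. By Lemma 4 and (9), more than $p^{1-\eta}$ inactive statistics exceed $|T_1|$ with probability tending to one. This holds for every $\eta\in(0,1)$. ∎

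**Proof of Theorem 2.** (i) By (5), $\Delta_n\le L/\sqrt n$ and $\Delta_n\le\sqrt{L/n}\,\|\boldsymbol\varepsilon\|_1/n$. Both assertions follow from Theorem 1.

(ii) Choose $n_1<n_2<\cdots$ along which $L/\sqrt n\to\gamma$, and let $\omega_r$ be the value of $L/n$ at $n_r$. Since $\omega_r\to0$, we can thin the sequence so that $\omega=\sum_r\omega_r$ is as small as desired and $n_r\sum_{r'>r}\omega_{r'}\to0$. Starting from $A_0=1$, choose $A_r$ recursively so that

$$
A_r\ge2n_r^2A_{r-1},\qquad n_rP_{F_0}\big(|\varepsilon|>A_r/n_r^2\big)\le1/r .
$$

Define

$$
F=(1-\omega)F_0+\sum_r\omega_r\,\mathrm{Unif}[A_r,2A_r].
$$

This distribution is continuous. The vector $g_j=E\{b(X_j)I(Y'\le Y)\}$ is continuous in $F$ for the total variation distance, and C3 is an open condition on $g_j$. So C3 holds when $\omega$ is small.

Let $n=n_r\to\infty$. With probability tending to one, between $L/2$ and $2L$ errors lie in $[A_r,2A_r]$, and all the others have absolute value at most $A_r/n^2$. Then

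$$
\|\boldsymbol\varepsilon\|_{[L]}\ge A_rL/2,\qquad A_r\sqrt{L/2}\le\|\boldsymbol\varepsilon\|\le3A_r\sqrt L,\qquad\|e\|_\infty\le4A_r .
$$

By Lemma 1, $\sigma\to\infty$ and $\|e\|_\infty/\|e\|\to0$ in probability. Lindeberg's theorem, applied conditionally on $\boldsymbol\varepsilon$, and (7) give

$$
T_1/\sigma\xrightarrow{d}N(0,\|u_1\|^2).
$$

By Lemmas 1 and 4, there is $c>0$ such that, with probability tending to one, more than $p^{1-\eta}$ inactive covariates satisfy $|T_k|/\sigma\ge cL/\sqrt n$. Along the subsequence, therefore,

$$
\liminf P(M>p^{1-\eta})\ge P\big(|N(0,\|u_1\|^2)|<c\gamma\big).
$$

The right side is positive, and it equals one if $\gamma=\infty$. ∎

**Proof of Theorem 3.** If $E\varepsilon^2<\infty$, then (5) and the law of large numbers give $\|\boldsymbol\varepsilon\|\asymp_P\sqrt n$ and $\|\boldsymbol\varepsilon\|_{[L]}\asymp_P\sqrt{nL}$. Thus $\Delta_n\asymp_PL/(n\delta^2)$, and Theorem 1 applies.

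For power-law tails, let $\psi$ be the upper quantile function of $|\varepsilon|$. It satisfies $\psi(u)\le Cu^{-1/\alpha}$ on $(0,1)$, and $\psi(u)\ge cu^{-1/\alpha}$ for $u$ below some $u_0>0$. Let $\Lambda_i$ be the partial sums of independent standard exponential variables. Then $(\varepsilon_i^*)$ has the law of $(\psi(\Lambda_i/\Lambda_{n+1}))$.

Almost surely $\Lambda_i/i\to1$, so this ratio is bounded away from zero and infinity. It follows that $\varepsilon_i^*(i/n)^{1/\alpha}$ is bounded in probability uniformly in $i\le n$. Its reciprocal is bounded in probability uniformly in $i\le u_0n/2$. Substituting in (6) gives the following orders in probability.

| Tail index | $\Vert\boldsymbol\varepsilon\Vert$ | $\Vert\boldsymbol\varepsilon\Vert_{[L]}$ |
|---|---|---|
| $0<\alpha<1$ | $n^{1/\alpha}$ | $n^{1/\alpha}$ |
| $\alpha=1$ | $n$ | $n\log L$ |
| $1<\alpha<2$ | $n^{1/\alpha}$ | $n^{1/\alpha}L^{1-1/\alpha}$ |
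| $\alpha=2$ | $\sqrt{n\log n}$ | $\sqrt{nL\log(n/L)}$ |

Denote the two entries of a row by $N_1$ and $N_2$. Then

$$
\frac1{\Delta_n}\asymp_P\frac\delta{\delta_1}+\Big(\frac\delta{\delta_2}\Big)^2,\qquad
\delta_1=\sqrt{\frac Ln}\,\frac{N_2}{N_1},\qquad \delta_2^2=\sqrt{\frac Ln}\,\frac{N_2}n .
$$

For $\alpha\le1$ we have $n\delta\le N_1$, so the first term dominates, and $\delta_1=\delta_*$. For $1<\alpha<2$, we have $\min\{\delta_1,\delta_2\}=\delta_*$. For $\alpha=2$, we have $\min\{\delta_1,\delta_2\}\asymp\delta_*$, as is seen by treating $L\le\sqrt n$ and $L>\sqrt n$ separately. Theorem 1 completes the proof. ∎

**Proof of Theorem 4.** The proof has four steps.

*First, we find the limit of the active statistics.* Here $\sigma=O_P(1)$ and $\bar\varepsilon=O_P(1)$. Since $Eh_j(X_j)=0$, formula (7) becomes

$$
T_j/\delta=\delta_0\rho_j+\frac1n\sum_ih_j(X_{ij})\varepsilon_i+o_P(1).
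$$

Given the covariates, the vector of these averages has characteristic function $\exp\{-n^{-1}\sum_i|\sum_j\theta_jh_j(X_{ij})|\}$. By the law of large numbers,

$$
W_n:=\min_{j\in\mathcal A}|T_j|/\delta\xrightarrow{d}W. \tag{10}
$$

Each $\zeta_j$ is a nondegenerate Cauchy variable. So $W$ has no atoms, and $P(W\le x)>0$ for every $x>0$.

*Second, we bound the inactive statistics from above.* Put $\ell=\lfloor L/\log L\rfloor$. Let $J_+$ and $J_-$ index the $\ell$ largest and the $\ell$ smallest errors, and let $J_0$ index the rest.

The $i$th largest error can be represented as $\cot(\pi\Lambda_i/\Lambda_{n+1})$. This is at most $\Lambda_{n+1}/(\pi\Lambda_i)$, and it equals $\{1+o_P(1)\}n/(\pi\Lambda_i)$ uniformly in $i\le\ell$. Almost surely, $\sum_{i\le\ell}\Lambda_i^{-1}\sim\log\ell$ and $\sum_{i>\ell}\Lambda_i^{-2}\sim1/\ell$. The smallest errors behave symmetrically, and $\|V-\boldsymbol\varepsilon\|_\infty=O_P(1)$. In particular, $\sqrt L\,\|V_{J_0}\|/n=O_P(\sqrt{\log L})$.

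Hence, on events of probability tending to one, $V_i$ is positive on $J_+$ and negative on $J_-$, and

$$
\frac1n\sum_{i\in J_\pm}|V_i|=\{1+o(1)\}\frac{\log L}\pi,\qquad \frac{\sqrt L\,\|V_{J_0}\|}n=o(\log L), \tag{11}
$$

with deterministic $o(\cdot)$ terms. We condition on errors and active covariates in these events, and write $P$ for the conditional law of an inactive column $k$.

By (11), the contribution of $J_+\cup J_-$ to $z_k$ is $\pi^{-1}\log L\,\{\beta_+-\beta_-+o(1)\}$, where $\beta_\pm$ lie in the convex hull of $b([0,1])$. Apply Hoeffding's inequality to the terms in $J_0$ and to $\hat\Sigma_k$. For any fixed $A$, outside an event of probability $Cp^{-A}$,

$$
\|z_k\|\le\{D+o(1)\}\frac{\log L}{\pi},\qquad\|\hat\Sigma_k^{-1}\|\le1+o(1).
$$

For a unit vector $u$, the sum $n\,u^T\hat g_k$ has bounded centred terms and variance at most $n/12$. Bernstein's inequality, applied over an arbitrarily fine finite net of unit vectors, gives

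$$
P\big(\|\hat g_k\|>y\sqrt{L/(6n)}\big)\le p^{-y^2+o(1)}\qquad\text{for each fixed }y>0 .
$$

By (4), for each fixed $x>0$,

$$
P(|T_k|\ge x\delta\tau_n)\le p^{-x^2+o(1)}. \tag{12}
$$

*Third, we prove the reverse inequality.* Choose $x_\pm$ with $\|b(x_+)-b(x_-)\|=D$, and put $u=\{b(x_+)-b(x_-)\}/D$. Fix $y>x$. Under $Q$, let the $X_{ik}$ be independent, with the following laws:

- For $i\in J_\pm$, $X_{ik}$ is uniform on a subinterval of $[0,1]$ of length $1/\log L$ that contains $x_\pm$.
- For $i\in J_0$, $X_{ik}$ has density $1+w_iu^Tb(\cdot)$, where $w_i=y\sqrt{2L}\,U_i/\|U\|$.

Since $\max_i|w_i|\to0$,

$$
\mathrm{KL}(Q\,\|\,P)\le2\ell\log\log L+\{\tfrac12+o(1)\}\sum_{i\in J_0}w_i^2\le\{y^2+o(1)\}L .
$$

Under $Q$ we have $\hat\Sigma_k\to I$ in probability. The indices in $J_\pm$ contribute $O(\ell/n)=o(\sqrt{L/n})$ to $\hat g_k$, so

$$
\hat g_k=y\sqrt{L/(6n)}\,\{u+o_Q(1)\}.
$$

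The contribution of $J_0$ to $z_k$ has mean $O(\sqrt L\,\|V_{J_0}\|/n)$ and fluctuation $O_Q(\|V_{J_0}\|/n)$. By (11) and the continuity of $b$,

$$
z_k=\frac{D\log L}{\pi}\{u+o_Q(1)\}. \tag{13}
$$

Thus $T_k/(\delta\tau_n)\to y$ in $Q$-probability. Applying (8) and letting $y\downarrow x$ shows that equality holds in (12).

*Finally, we count.* Let $N(x)$ be the number of inactive $k$ with $|T_k|\ge x\delta\tau_n$. It is conditionally binomial with mean $p^{1-x^2+o(1)}$. Therefore $P\{N(x)=0\}$ tends to one for $x>1$ and to zero for $x<1$, and

$$
\frac{\log\{s+N(x)\}}{L}\to(1-x^2)_+\qquad\text{in probability.}
$$

By monotonicity, this convergence is uniform in $x\ge0$. Since $M=s+N(W_n/\tau_n)$, both limits in the theorem follow from (10).

By passing to subsequences, $P(M=s)\to1$ holds if and only if $\tau_n\to0$. For $\delta=1$ this means $L\log^2L=o(n)$, which is equivalent to $L=o(n/\log^2n)$.

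The NIS utility is $z_k^T\hat\Sigma_k^{-1}z_k$, which is $O_P(1)$ for an active covariate. Take $y=0$ in the definition of $Q$. Then (13) still holds, $\hat\Sigma_k\to I$, and $\mathrm{KL}(Q\,\|\,P)=o(L)$. By (8), with probability tending to one, $p^{1-o(1)}$ inactive covariates have NIS utility at least $c\log^2L$. Hence NIS breaks down. ∎

## References

Delaigle, A. and Hall, P. (2012). Effect of heavy tails on ultra high dimensional variable ranking methods. *Statistica Sinica* 22, 909–932.

Fan, J., Feng, Y. and Song, R. (2011). Nonparametric independence screening in sparse ultra-high-dimensional additive models. *J. Amer. Statist. Assoc.* 106, 544–557.

Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. *J. Roy. Statist. Soc. B* 70, 849–911.

Holmstedt, T. (1970). Interpolation of quasi-normed spaces. *Math. Scand.* 26, 177–199.

Kazemi, M., Shahsavani, D. and Arashi, M. (2017). A sure independence screening procedure for ultra-high dimensional partially linear additive models. arXiv preprint.

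Li, G., Peng, H., Zhang, J. and Zhu, L. (2012). Robust rank correlation based screening. *Ann. Statist.* 40, 1846–1877.

Logan, B. F., Mallows, C. L., Rice, S. O. and Shepp, L. A. (1973). Limit distributions of self-normalized sums. *Ann. Probab.* 1, 788–809.

Ma, T., Ke, H. and Ren, Z. (2022). Robust distance correlation for variable screening. arXiv:2212.13292.

Montgomery-Smith, S. J. (1990). The distribution of Rademacher sums. *Proc. Amer. Math. Soc.* 109, 517–522.

Rezapour, M. and Maroufy, V. (2026). Ball-codifference screening for heavy-tailed predictors. arXiv:2607.20821.

Schechtman, E. and Yitzhaki, S. (1987). A measure of association based on Gini's mean difference. *Comm. Statist. Theory Methods* 16, 207–231.

Zhang, J., Liu, Y. and Wu, Y. (2017). Correlation rank screening for ultrahigh-dimensional survival data. *Comput. Statist. Data Anal.* 108, 121–132.

Zhu, L.-P., Li, L., Li, R. and Zhu, L.-X. (2011). Model-free feature screening for ultrahigh-dimensional data. *J. Amer. Statist. Assoc.* 106, 1464–1475.
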